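# High-Accuracy Flows with $m^{1/3}$ Fixed Forks in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fork is a vertex at which flow must split or merge in a prescribed ratio. We ask how many forks a network can have before it becomes harder to solve than an ordinary network. Suppose there are $m$ edges, the bounds and costs are integers, and all data are polynomially bounded. We give a randomized algorithm for minimum-cost circulation with $k$ forks or, more generally, with $k$ linear constraints on $k$ edges. Its error in the cost and in the additional constraints is any prescribed inverse polynomial, and it uses an expected $m^{1+o(1)}+\tilde O(k^3)$ arithmetic operations. The standard method needs about $k$ flow computations, whereas ours runs in almost linear time for all $k\le m^{1/3}$. The same bound, with $\tilde O(k^2)$ function evaluations, holds for exactly minimizing a cut function plus a submodular function of $k$ vertices, when both have polynomially bounded integer values.

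## 1. Introduction

An algorithm for networks with $m$ edges runs in *almost linear time* if it performs $m^{1+o(1)}$ operations. We count arithmetic operations, comparisons, and uniform draws from $[0,1]$ at unit cost, and $\tilde O$ hides powers of $\log m$. Chen et al. [6] solved the minimum-cost flow problem with polynomially bounded integer data in almost linear time. Van den Brand et al. [4] gave a deterministic algorithm that works on the dual, and Wice [17] recently obtained a randomized bound of $\tilde O(m)$.

Cohen and Megiddo [7] studied circulations with *fixed forks*. An out-fork has one entering edge and two leaving edges, and divides its flow in a given ratio. An in-fork is the reverse. They showed that these circulations capture general linear programming, and that a fixed number of forks can be handled in strongly polynomial time (see also Norton, Plotkin, and Tardos [13]). Linear programming is now known to be strongly polynomial, by a result of OpenAI; see [11] for an account and a faster algorithm. The gap between flows and linear programs has thus become a matter of exponents, and it is natural to ask how many forks it takes to open this gap. In particular, does each fork cost a flow computation?

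The standard method does pay this price. It dualizes the $k$ fork constraints and searches for the multipliers by cutting planes, solving a flow problem at each of $\tilde O(k)$ points. With [10] and [17] it takes $\tilde O(km+k^3)$ operations. This is the best earlier bound we know for high accuracy on general sparse networks with $k\le\sqrt m$, and it is almost linear only if $k=m^{o(1)}$. We remove the product $km$ for the following problem, which includes forks.

**Problem 1.1** [Coupled Edges] The input is a digraph $G=(V,E)$ with $m$ edges and no isolated vertices, integer bounds $\ell_e\le u_e$, and integer costs $c_e$. Loops and negative bounds are allowed. There are also a set $K$ of at most $k$ edges, a matrix $A\in R^{k\times K}$, and a vector $a\in R^k$, where $1\le k=O(m)$. Minimize $c^\top x$ over the circulations $x$ with $\ell\le x\le u$ and $Ax_K\le a$.

Our algorithm works on a dual problem, in which the additional constraints need not be linear.

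**Problem 1.2** [Constrained Terminals] The input is a loopless digraph $G=(V,E)$ with $m$ edges and a root $r$ that is joined in both directions to every other vertex, together with $c\in R^E$ and $b\in R^V$. There are also a set $T\subseteq V\setminus\{r\}$ of $k\geq1$ *terminals* and a closed convex set $Q\subseteq R^T$, given by a separation oracle. A *potential* is a vector $\pi\in R^V$ with $\pi_r=0$. It is *feasible* if $\pi_T\in Q$ and every edge $e=(i,j)$ has nonnegative *slack*
$$s_e(\pi)=c_e+\pi_i-\pi_j .$$
Minimize $b^\top\pi$ over the feasible potentials.

An instance of Problem 1.2 is *$U$-bounded* if $\|b\|_\infty,\|c\|_\infty\le U$ and we are given a potential $\pi^0$ such that all potentials within $\ell_\infty$-distance $1/U$ of $\pi^0$ are feasible.

In Section 2 we reduce Problem 1.1 to Problem 1.2. In Section 3 we show that two simple kinds of moves suffice for improving a potential. In Section 4 we give the algorithm and its applications. Together these sections prove the following theorems. The optimal value is denoted by OPT, and is $+\infty$ for an infeasible instance.

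**Theorem 1.3** *Fix $C\ge1$. For an $m^C$-bounded instance of Problem 1.2, a randomized algorithm finds, with probability at least $1-1/m$, a feasible $\pi$ with $b^\top\pi\le \mathrm{OPT}+m^{-C}$. In expectation it uses $m^{1+o(1)}+\tilde O(k^3)$ operations and $\tilde O(k)$ oracle calls.*

**Theorem 1.4** *Fix $C\ge1$, and consider Problem 1.1 with all data at most $m^C$ in absolute value. There is a randomized algorithm that uses an expected $m^{1+o(1)}+\tilde O(k^3)$ operations and, with probability at least $1-1/m$, either correctly reports infeasibility or returns a circulation $x$ such that*
$$\ell\le x\le u,\qquad Ax_K\le a+m^{-C}\mathbf 1,\qquad c^\top x\le \mathrm{OPT}+m^{-C}.$$

For $k=m^{1/3}$ the bound drops from $\tilde O(m^{4/3})$ to $m^{1+o(1)}$. The gain is polynomial whenever $m^\delta\le k\le m^{1/2-\delta}$ for a fixed $\delta>0$. Unlike the algorithms of [7], ours is neither exact nor strongly polynomial.

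We still use cutting planes, but we do not solve flow problems at the query points. We keep a single interior potential, and move its terminals toward the current query only as long as a barrier function decreases quickly. When the motion stalls, we obtain a hyperplane that separates the query from the good solutions. All the queries therefore share one budget of $m^{1+o(1)}$ steps. A step moves all $k$ terminals and much of the network around them, and the second part of the work is to carry it out in $m^{o(1)}$ time.

Barrier steps measured in the $\ell_1$ norm come from [6]. Their dual form, with moves along the cuts of a dynamic tree, comes from [4]. Searching the segment between an interior point and a query goes back to Veinott [16]; see also [3, 5]. Our averaging over a tree is in the spirit of Räcke's oblivious routing [14], and Wice [17] also refreshes stale edge data by sampling.

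**Remark 1.5** The bound is unlikely to be attainable by a general method for answering flow queries faster. Suppose any $k$ demand vectors on $2k$ vertices could be tested for feasibility in total time $m^{1+o(1)}+k^{p}$, for a constant $p\ge1$. This would decide reachability for $k$ pairs. By color coding, detecting a directed cycle of fixed length reduces to reachability for $O(m)$ pairs. Batches of $m^{1/p}$ pairs would then give time $m^{2-1/p+o(1)}$ for every fixed length, contrary to the cycle detection hypothesis of [1].

## 2. Coupled Edges is reducible to Constrained Terminals

**Proposition 2.1** *Let $(V,E)$ be a digraph, let $T\subseteq V$, let $f:R^T\to R$ be convex, and let $\nu_e\ge0$ $(e\in E)$. Consider the problem of minimizing*
$$b^\top\pi+\sum_{e=(i,j)\in E}\nu_e\max\{0,\ \pi_j-\pi_i-c_e\}+f(\pi_T)$$
*over a box whose sides have length at least 1. Suppose the data, the limits of the box, and the values of $f$ on the box are at most $U$ in absolute value, where $U\ge1$. Then the problem reduces, with no increase in additive error, to an $O((|E|+1)U)$-bounded instance of Problem 1.2 with $\Theta(|V|+|E|)$ edges and $|T|+1$ terminals. An oracle call requires one value and one subgradient of $f$.*

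*Proof:* Add a root, a vertex for every edge $e$, and a terminal whose potential we call $\zeta$. Use the edges at the root to express the box and the bounds $|\pi_e|,|\zeta|\le2U+1$. For $e=(i,j)$, add edges expressing $\pi_e\ge\pi_i$ and $\pi_e\ge\pi_j-c_e$. Let $Q=\{(\pi_T,\zeta):\zeta\ge f(\pi_T)\}$, and take the objective
$$b^\top\pi+\sum_{e=(i,j)}\nu_e(\pi_e-\pi_i)+\zeta .$$
Minimizing over the new variables gives back the original function. For $\pi^0$, take the center of the box and $\pi_e=\zeta=2U+\frac12$. Every potential within distance $\frac12$ of $\pi^0$ is feasible. ∎

**Proposition 2.2** *Theorem 1.3 implies Theorem 1.4.*

*Proof:* Put $U=m^C$ and $\varepsilon=m^{-C}$. Let $X$ be the set of circulations with $\ell\le x\le u$. One ordinary flow computation [4] tests whether $X$ is empty, so assume it is not. Set $\rho=\varepsilon/(kU^2)$ and $M=6mU^2/\varepsilon$. Let $x^\circ$ minimize
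$$J(x)=c^\top x+\rho\|x_K\|_2^2+M\|(Ax_K-a)^+\|_1$$
over $X$. If the instance is feasible, then $J(x^\circ)\le\mathrm{OPT}+\varepsilon$. Since $|c^\top x|\le mU^2$ on $X$, we then have
$$c^\top x^\circ\le\mathrm{OPT}+\varepsilon,\qquad Ax^\circ_K\le a+\tfrac{\varepsilon}{2}\mathbf 1 .\tag{1}$$

We locate $x^\circ_K$ through the dual. For $\pi\in R^V$ and $\lambda\in[0,M]^k$, define
$$\mathcal L(x;\pi,\lambda)=\sum_{e=(i,j)}(c_e+\pi_i-\pi_j)x_e+\rho\|x_K\|_2^2+\lambda^\top(Ax_K-a),$$
$$D(\pi,\lambda)=\min_{\ell\le x\le u}\mathcal L(x;\pi,\lambda).$$
Then $D(\pi,\lambda)\le\mathcal L(x^\circ;\pi,\lambda)\le J(x^\circ)$.

By the minimax theorem, there is a $\lambda^\circ\in[0,M]^k$ for which $x^\circ$ minimizes $\mathcal L(\cdot\,;0,\lambda^\circ)$ over $X$, with value $J(x^\circ)$. Thus $x^\circ$ is a minimum-cost circulation when the costs are the entries of the gradient of this function at $x^\circ$. These entries are at most $2kUM$ in absolute value. Shortest-path distances in the residual network give optimal vertex prices $\pi^\circ$ with $\|\pi^\circ\|_\infty\le B:=4mkUM$. By convexity, $x^\circ$ minimizes $\mathcal L(\cdot\,;\pi^\circ,\lambda^\circ)$ subject only to $\ell\le x\le u$. Hence the maximum of $D$ over $[-B,B]^V\times[0,M]^k$ equals $J(x^\circ)$.

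Write $\bar c_e=c_e+\pi_i-\pi_j$. An edge $e\notin K$ contributes $-\ell_e\bar c_e+(u_e-\ell_e)\max\{0,-\bar c_e\}$ to $-D$. The rest of $-D$ is
$$f=a^\top\lambda-\sum_{e\in K}\ \min_{\ell_e\le x_e\le u_e}\left\{\rho x_e^2+\big(\bar c_e+(A^\top\lambda)_e\big)x_e\right\}.$$
This is a convex function of at most $3k$ variables, and it is polynomially bounded on the box. A value and a subgradient take $O(k^2)$ operations. Regard each coordinate of $\lambda$ as the potential of a new isolated vertex. Proposition 2.1 and Theorem 1.3, with a larger constant $C$, then maximize $D$ to any inverse polynomial accuracy within the required time.

Let $n_0=\lceil6kU/\varepsilon\rceil$, and find $(\pi,\lambda)$ with $D(\pi,\lambda)\ge J(x^\circ)-\rho/n_0^2$. Let $\hat x$ attain the minimum that defines $D(\pi,\lambda)$; it can be computed one coordinate at a time. Strong convexity in $x_K$ gives
$$\rho\|x^\circ_K-\hat x_K\|_2^2\le\mathcal L(x^\circ;\pi,\lambda)-\mathcal L(\hat x;\pi,\lambda)\le\rho/n_0^2 .$$
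For each $e\in K$ we therefore know a subinterval of $[\ell_e,u_e]$ that contains $x_e^\circ$, has length at most $3/n_0$, and has multiples of $1/n_0$ as endpoints.

Use these intervals as bounds, scale by $n_0$, and compute an ordinary minimum-cost circulation $x$. Then $c^\top x\le c^\top x^\circ$ and $\|A(x_K-x_K^\circ)\|_\infty\le3kU/n_0\le\varepsilon/2$. Return $x$ if $Ax_K\le a+\varepsilon\mathbf 1$, and report infeasibility otherwise. By (1), either answer is correct. ∎

## 3. Changes of potential reduce to two kinds of moves

In this section the edges of $G$ carry weights $w_e>0$, and their directions play no role.

**Definition 3.1** A *tree sparsifier* of quality $\gamma$ and hop diameter $h$ is a tree $H$ with positive edge capacities, whose nodes include $V$ and whose paths have at most $h$ edges, such that for all disjoint $Y,Y'\subseteq V$,
$$\mathrm{mincut}_G(Y,Y')\le\mathrm{mincut}_H(Y,Y')\le\gamma\,\mathrm{mincut}_G(Y,Y').$$

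Root $H$ at $r$. A node $v\ne r$ has a parent $p(v)$, and the edge between them has capacity $\kappa_v$. Let $E_v$ be the set of edges of $G$ with exactly one end in the subtree of $v$. For a function $\Delta$ on the nodes, put
$$\|\Delta\|_G=\sum_{e=(i,j)}w_e|\Delta_i-\Delta_j|,\qquad \|\Delta\|_H=\sum_{v\ne r}\kappa_v|\Delta_v-\Delta_{p(v)}| .$$
A linear form on $R^V$ acts on such functions by restriction to $V$.

We next extend a displacement $d\in R^T$ of the terminals to the whole tree. Each node follows either the terminals below it or its parent, whichever holds it more strongly.

**Definition 3.2** Let $T_0=T\cup\{r\}$ and $d_r=0$. Proceed from the leaves upward.

(i). A node $v\in T_0$ is *anchored* and has $\bar d_v=d_v$. If $v\neq r$, then $\omega_v=\kappa_v$.

(ii). For $v\notin T_0$, with sums taken over the children $y$ of $v$, let
$$\Omega_v=\sum_y\omega_y,\qquad\omega_v=\min\{\kappa_v,\Omega_v\},\qquad\bar d_v=\frac1{\Omega_v}\sum_y\omega_y\bar d_y ,$$
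where $\bar d_v=0$ if $\Omega_v=0$. The node is *anchored* if $\Omega_v>\kappa_v$. Put $L_v=\kappa_v+\Omega_v$.

Let $v^*$ be the first anchored node on the path from $v$ to $r$, possibly $v$ itself. Define
$$(Pd)_v=\bar d_{v^*},\qquad N(d)=\sum_{v\ne r}\omega_v|\bar d_v-\bar d_{p(v)}| .$$
Let $S_v$ consist of $v$ and the descendants that can be reached from $v$ without entering an anchored node. A *cut move* is a function $\tau\mathbf 1_{S_v}$ with $v\notin T_0$, and its *length* is $|\tau|L_v$. A *terminal move* is a function $\tau Pd$, and its *length* is $|\tau|N(d)$.

The map $P$ is linear, $N$ is a seminorm, and $Pd$ agrees with $d$ on $T_0$. Cut moves vanish on $T_0$. The main result of this section says that when no cut move is profitable, a convex function of $k$ variables detects every sufficiently profitable direction.

**Theorem 3.3** *Let $\theta=1/(7h\gamma)$, and let $g$ be a linear form with $|g(\mathbf 1_{S_v})|\le\theta L_v$ for all $v\notin T_0$. Define*
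$$\psi(d)=g(Pd)+\theta N(d).$$
*Then $\psi(\Delta_T)\le g(\Delta)+\|\Delta\|_G$ for every $\Delta\in R^V$ with $\Delta_r=0$.*

The proof uses two propositions, of which the first is standard.

**Proposition 3.4** *(i) For every $v\ne r$, $w(E_v)\le\kappa_v$. Consequently $\|\Delta\|_G\le\|\Delta\|_H$ for all $\Delta$. (ii) Every $\Delta\in R^V$ has an extension to $H$ with $\|\Delta\|_H\le\gamma\|\Delta\|_G$.*

*Proof:* For (i), apply Definition 3.1 to the partition of $V$ made by the edge above $v$. The comparison of norms follows by bounding each $|\Delta_i-\Delta_j|$ along the path from $i$ to $j$ in $H$.

For (ii), let $Y_t=\{i\in V:\Delta_i>t\}$ for $\min\Delta\le t<\max\Delta$. Among the node sets $X$ with $X\cap V=Y_t$, consider those of minimum cut capacity in $H$, and let $X_t$ be the smallest one. Submodularity shows that $X_t$ is unique and that these sets are nested. Extend $\Delta$ by the function $\min\Delta+\int\mathbf 1_{X_t}\,dt$. The capacity of $X_t$ in $H$ is at most $\gamma$ times that of $Y_t$ in $G$, and integration over $t$ gives the claim. ∎

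**Proposition 3.5** *Let $\Delta$ be a function on the nodes of $H$ with $\Delta_r=0$, and let $d=\Delta_T$. There are coefficients $\alpha_v$ such that*
$$\Delta=Pd+\sum_{v\notin T_0}\alpha_v\mathbf 1_{S_v},\qquad N(d)+\sum_{v\notin T_0}|\alpha_v|L_v\le7h\|\Delta\|_H .$$

*Proof:* Take $\alpha_v=\Delta_v-\bar d_v$ if $v$ is anchored, and $\alpha_v=\Delta_v-\Delta_{p(v)}$ otherwise. This rule gives $\alpha_v=0$ on $T_0$. A node $y$ belongs to $S_v$ exactly when $v$ lies on the path from $y$ to $y^*$. The coefficients on this path sum to $\Delta_y-\bar d_{y^*}$, which proves the identity.

Put $\delta_v=\kappa_v|\Delta_v-\Delta_{p(v)}|$. Let $\phi_v=\Omega_v|\Delta_v-\bar d_v|$ for $v\notin T_0$, and $\phi_v=0$ on $T_0$. For every $v\ne r$ we have $\omega_v\le\kappa_v$ and $\omega_v|\Delta_v-\bar d_v|\le\phi_v$. Hence, for $v\notin T_0$,
$$\phi_v=\Big|\sum_{y:\,p(y)=v}\omega_y(\Delta_v-\bar d_y)\Big|\le\sum_{y:\,p(y)=v}(\delta_y+\phi_y).$$
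By induction, $\phi_v$ is at most the sum of $\delta_y$ over the proper descendants $y$ of $v$. A node has at most $h$ proper ancestors, so $\sum_v\phi_v\le h\|\Delta\|_H$. It follows that
$$N(d)\le\sum_{v\ne r}\omega_v\Big(|\bar d_v-\Delta_v|+|\Delta_v-\Delta_{p(v)}|+|\Delta_{p(v)}-\bar d_{p(v)}|\Big)\le(2h+1)\|\Delta\|_H ,$$
where the third terms are grouped by parent.

If $v\notin T_0$ is anchored, then $L_v\le2\Omega_v$ and $|\alpha_v|L_v\le2\phi_v$. Otherwise $L_v\le2\kappa_v$ and $|\alpha_v|L_v\le2\delta_v$. These terms contribute at most $(2h+2)\|\Delta\|_H$. The total is at most $(4h+3)\|\Delta\|_H\le7h\|\Delta\|_H$. ∎

*Proof of Theorem 3.3:* Extend $\Delta$ by Proposition 3.4(ii), and decompose it by Proposition 3.5. Then
$$\psi(d)=g(\Delta)-\sum_{v\notin T_0}\alpha_vg(\mathbf 1_{S_v})+\theta N(d)\le g(\Delta)+7h\theta\|\Delta\|_H\le g(\Delta)+\|\Delta\|_G .\qquad∎$$

We also need to sample the tree edges that a move stretches. A *descent* starts at a node $y\ne r$ with $\omega_y>0$. As long as the current node is not anchored, the descent passes to one of its children, chosen with probability proportional to $\omega$.

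**Proposition 3.6** *Let $\Delta$ be a move of length $L>0$, and choose a node $z$ as follows.*

*(i). If $\Delta=\tau\mathbf 1_{S_v}$, take $z=v$ with probability $\kappa_v/L_v$. For each child $y$ of $v$, with probability $\omega_y/L_v$ let $z$ be the end of a descent from $y$.*

*(ii). If $\Delta=\tau Pd$, choose $y$ with probability $\omega_y|\bar d_y-\bar d_{p(y)}|/N(d)$, and let $z$ be the end of a descent from $y$.*

*Then each $z\ne r$ is chosen with probability at least $\kappa_z|\Delta_z-\Delta_{p(z)}|/L$. In particular, $\|\Delta\|_G\le\|\Delta\|_H\le L$.*

*Proof:* Let $\mathcal D(y)$ be the set of nodes $z$ in the subtree of $y$ such that $z$ is the only anchored node on the path from $y$ to $z$. We have $\omega=\Omega$ at nodes that are not anchored, and $\omega=\kappa$ at anchored ones. The probabilities in a descent therefore telescope, and a descent from $y$ ends at $z\in\mathcal D(y)$ with probability $\kappa_z/\omega_y$.

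In case (i), the tree edges leaving $S_v$ are those above $v$ and above the members of $\mathcal D(y)$, for the children $y$ of $v$. Each such node $z$ is chosen with probability $\kappa_z/L_v$.

In case (ii), $Pd$ is constant across the edge above $z$ unless $z$ is anchored. For an anchored $z\neq r$,
$$(Pd)_z-(Pd)_{p(z)}=\sum_{y:\,z\in\mathcal D(y)}(\bar d_y-\bar d_{p(y)}).$$
The probability of choosing $z$ is $\kappa_z/N(d)$ times the sum of the absolute values of these terms.

Summing the probabilities over $z$ gives $\|\Delta\|_H\le L$. ∎

## 4. Algorithms for constrained potentials and flows

In subsection 4.1 we state three known results. In subsection 4.2 we implement the moves, and in subsection 4.3 we prove Theorem 1.3. Subsection 4.4 contains the applications.

### 4.1. Review of three tools

**Theorem 4.1** [van den Brand et al. [4], Theorem 1.5 and Section 4] *Suppose an undirected graph with $O(m)$ edges and polynomially bounded positive integer capacities undergoes $O(m)$ edge insertions and deletions. A deterministic algorithm explicitly maintains a tree sparsifier of quality $\gamma=m^{o(1)}$ and hop diameter $h=m^{o(1)}$ in total time $m^{1+o(1)}$.*

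Our weights are reals between $m^{-O(1)}$ and $m^{O(1)}$. Scaling them and rounding up to integers at most doubles $\gamma$. We restart the algorithm after every $m$ weight changes. A weight change then takes amortized $m^{o(1)}$ time and causes an amortized $m^{o(1)}$ changes to $H$.

**Theorem 4.2** [Holm, de Lichtenberg, and Thorup [9]] *A maximum-weight spanning forest can be maintained deterministically under edge insertions and deletions, starting with no edges, in polylogarithmic amortized time per update.*

In the *cutting plane game*, a player names points $q\in R^k$. Each is answered by an arbitrary nonzero linear form $\chi$, and only the points $q'$ with $\chi(q'-q)\le0$ are retained.

**Theorem 4.3** [Lee, Sidford, and Wong [10], Part I] *Let $0<\sigma\le U/2$. A randomized player uses an expected $O(k\log(kU/\sigma))$ queries and $k^3\log^{O(1)}(kU/\sigma)$ operations, and stops only when the retained part of $[-U,U]^k$ contains no ball of radius $\sigma$.*

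Vaidya's deterministic player [15] may be used instead, at the price of a larger exponent of $k$.

### 4.2. Implementation of the moves

**Proposition 4.4** *After $m^{1+o(1)}$ preprocessing, we can maintain weights $w$ between $m^{-O(1)}$ and $m^{O(1)}$, a tree sparsifier for them, a potential $\pi$, a linear form $g$, and a vector $d\in R^T$, under the following operations.*

*(i). Change one weight or one coefficient of $g$.*

*(ii). Report any of $\pi_v$, $b^\top\pi$, $g(Pd)$, $N(d)$, $g(\mathbf 1_{S_v})$, and $L_v$. Report a node $v\notin T_0$ with $|g(\mathbf 1_{S_v})|>\theta L_v$ if there is one.*

*(iii). Add to $\pi$ a cut move, or a terminal move for the current $d$.*

*(iv). For such a move $\Delta$, of length $L>0$, draw a random set of edges. The set has expected size at most 1, and contains each $e=(i,j)$ with probability at least $w_e|\Delta_i-\Delta_j|/L$.*

*(v). Replace $d$, or compute a linear form $\chi$ on $R^T$ with $\chi\le\psi$ everywhere and $\chi(d)=\psi(d)$.*

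*The amortized time is $m^{o(1)}$ for (i)–(iv), plus $m^{o(1)}$ for each edge drawn, and $km^{o(1)}$ for (v).*

*Proof:* **Records.** Let $g_v$ be the coefficient of $g$ at $v$, with $g_v=0$ outside $V$. Each node stores the quantities of Definition 3.2 and
$$\Gamma_v=g(\mathbf 1_{S_v})=g_v+\sum\{\Gamma_y:\ p(y)=v,\ y\text{ not anchored}\},$$
as well as the corresponding sum for $b$. It also keeps its children $y$ in a balanced search tree, ordered by $\bar d_y$, with partial sums of $\omega_y$ and $\omega_y\bar d_y$. By splitting this order at $\bar d_v$, we can evaluate
$$N_v=\sum_{y:\,p(y)=v}\omega_y|\bar d_y-\bar d_v|$$
in $O(\log m)$ time. In the same time we can sample a child in proportion to $\omega_y$, or to its term in $N_v$.

Globally we keep a partial-sum tree for $N(d)=\sum_vN_v$, the sum $g(Pd)=\sum_{v\text{ anchored}}\Gamma_v\bar d_v$, its analogue for $b$, the value $b^\top\pi$, and a list of the nodes sought in (ii).

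**The potential.** Keep a global counter $t$ and an offset $o_v$ at every node, and define
$$\pi_v=\begin{cases}o_v+t\,\bar d_v&\text{if $v$ is anchored,}\\ o_v+\pi_{p(v)}&\text{otherwise.}\end{cases}\tag{2}$$
Only the values on $V$ matter. A value is computed in $O(h)$ time. Adding $\tau$ to $o_v$ performs the move $\tau\mathbf 1_{S_v}$, and adding $\tau$ to $t$ performs the move $\tau Pd$. The stored sums give the change in $b^\top\pi$. This implements (ii) and (iii).

**Updates.** An *elementary change* at $v$ alters $g_v$ or $d_v$, detaches $v$ from its parent, or attaches a parentless $v$ to a new parent. While a node outside $T_0$ has no parent, we regard it as not anchored and read $\pi_{p(v)}$ as 0.

An elementary change affects only the records of $v$ and its old or new ancestors. At each ancestor only one child has changed, so the records are repaired in $O(h\log m)$ time. We evaluate $\pi$ at these nodes beforehand, and afterwards reset their offsets to restore those values. Formula (2) is unchanged at all other nodes, so all of $\pi$ is preserved.

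When a weight changes, we obtain the net change of $H$ from Theorem 4.1 and perform the deletions before the insertions. A change of capacity counts as one of each. Every intermediate forest lies in the old tree or the new one, so its paths have at most $h$ edges. To insert an edge, choose an end whose component does not contain $r$, reroot that component at this end, and attach it. This takes $O(h)$ elementary changes, and proves (i).

**Sampling.** The records allow us to choose $z$ as in Proposition 3.6 in $O(h\log m)$ time. Draw $\xi$ uniformly from $[0,1]$, and return
$$\{e\in E_z:\ w_e\ge\xi\kappa_z\}.$$
Given $z$, the expected size is $w(E_z)/\kappa_z\le1$. The nodes $z$ with $e=(i,j)\in E_z$ correspond to the edges of the tree path from $i$ to $j$. Thus $e$ is returned with probability at least
$$\sum_{z:\,e\in E_z}\frac{\kappa_z|\Delta_z-\Delta_{p(z)}|}{L}\cdot\frac{w_e}{\kappa_z}\ \ge\ \frac{w_e|\Delta_i-\Delta_j|}{L}.$$

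To list the set, use Theorem 4.2 on the union of $H$ and $G$, where the edges of $H$ are made heavier than all edges of $G$. The maximum spanning tree is $H$. Delete the edge above $z$. Its replacement is a heaviest edge of $E_z$. Deleting that edge reveals the next heaviest, and so on. Stop when there is no replacement or its weight is below $\xi\kappa_z$, and then reinsert the deleted edges. This proves (iv).

**The linear form.** Replacing $d$ takes $k$ elementary changes. For a variable $d'\in R^T$, with averages $\bar d'_v$ as in Definition 3.2, put
$$\chi(d')=g(Pd')+\theta\sum_{v\ne r}\omega_v\,\mathrm{sign}(\bar d_v-\bar d_{p(v)})\,(\bar d'_v-\bar d'_{p(v)}).$$
Then $\chi\le\psi$ and $\chi(d)=\psi(d)$. This expression is a linear combination of the $\bar d'_v$ at the terminals and their ancestors, of which there are $O(kh)$. Working downward, distribute the coefficient of each $v\notin T_0$ among its children in the proportions $\omega_y/\Omega_v$. This yields the coefficients of $\chi$ and proves (v). ∎

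### 4.3. Cutting planes along a single descent

Let $U=m^C$ and $\varepsilon=1/(3U)$. Because of the edges at the root, a feasible potential has $\|\pi\|_\infty\le U$. Hence its slacks are at most $3U$, and $|b^\top\pi|\le mU^2$.

We describe a *test* for a threshold $F$ with $|F|\le mU^2$. The test either finds a feasible $\pi$ with $b^\top\pi\le F+\varepsilon$, or concludes that $F<\mathrm{OPT}+\varepsilon$.

Put $\sigma=\varepsilon/(4mU^3)$. A *target* is a feasible potential $\pi'$ with $b^\top\pi'\le F$ whose slacks are all at least $\sigma$.

**Proposition 4.5** *If $F\ge\mathrm{OPT}+\varepsilon$, then the set $\{\pi'_T:\pi'\text{ is a target}\}$ contains a ball of radius $\sigma$.*

*Proof:* Let $\pi^*$ be optimal and let $\delta=2U\sigma$. Every potential $\pi''$ within $\ell_\infty$-distance $1/(2U)$ of $\pi^0$ is feasible and has slacks at least $1/(2U)$. So $(1-\delta)\pi^*+\delta\pi''$ is feasible, has slacks at least $\sigma$, and has value at most $\mathrm{OPT}+2\delta mU^2\le F$. The terminal parts of these potentials fill a cube of radius $\sigma$. ∎

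The test keeps a feasible potential $\pi$ and a number $\mu>0$. Its progress is measured by
$$\Phi=\frac{b^\top\pi-F}{\mu}+\sum_{e\in E}\beta(s_e(\pi)),\qquad\beta(s)=\ln\frac{3U}{s}+\frac\sigma s .$$
The term $\sigma/s$ keeps the slacks from becoming too small. For each edge we store the slack $\bar s_e$ that it had when it was last *refreshed*. We use Proposition 4.4 with
$$w_e=-\beta'(\bar s_e)=\frac1{\bar s_e}+\frac{\sigma}{\bar s_e^{\,2}},\qquad g(\Delta)=\frac{b^\top\Delta}{\mu}-\sum_{e=(i,j)}w_e(\Delta_i-\Delta_j).$$
Let $\theta$ be as in Theorem 3.3, and set
$$\eta=\theta/10,\qquad\Lambda=\eta/(5\ln m).$$
The state is *accurate* if $w_e|s_e(\pi)-\bar s_e|\le\eta$ for every $e$. This implies $|s_e(\pi)-\bar s_e|\le\eta\bar s_e$.

**Proposition 4.6** *Suppose the state is accurate.*

*(i). If $b^\top\pi-F>6m\mu$, then $g(\pi'-\pi)+\|\pi'-\pi\|_G<0$ for every target $\pi'$.*

*(ii). A move $\Delta$ of length $L\le\Lambda$ with $g(\Delta)\le-\theta L$ keeps all slacks positive and decreases $\Phi$ by at least $\theta L/2$.*

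*Proof:* (i) Write $s_e$ and $s'_e$ for the slacks of $\pi$ and $\pi'$. The expression equals
$$\frac{b^\top(\pi'-\pi)}{\mu}+2\sum_ew_e\max\{0,s_e-s'_e\}.$$
The first term is less than $-6m$. If $s_e>s'_e$, then $s_e>\sigma$, so $w_es_e\le(1+\eta)+(1+\eta)^2<3$. The second term is therefore at most $6m$.

(ii) By Proposition 3.6, $\|\Delta\|_G\le L\le\eta$. Along the segment from $\pi$ to $\pi+\Delta$, the slack $s$ of an edge $e$ thus satisfies $|s-\bar s_e|\le2\eta\bar s_e$. Since $\eta\le1/20$,
$$|\beta'(s)+w_e|\le\big((1-2\eta)^{-2}-1\big)w_e\le5\eta w_e .$$
Integrating, we find that $\Phi$ changes by at most $g(\Delta)+5\eta\|\Delta\|_G\le-\theta L/2$. ∎

**The test.** Start with $\pi=\pi^0$, $\mu=U^2$, and all edges refreshed. At the start and after every move, do the following.

(a). If $b^\top\pi\le F+\varepsilon$, stop and return $\pi$.

(b). While $b^\top\pi-F\le6m\mu$, halve $\mu$ and update $g$.

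(c). If a move has just been made, draw a set of edges for it by Proposition 4.4(iv), and refresh them.

The moves are made while answering the player of Theorem 4.3, who is run once for the whole test. A query $q\notin Q$ is answered by the separation oracle. For a query $q\in Q$, set $d=q-\pi_T$ and $\rho=1$, and repeatedly apply the first rule that fits.

1. If some $v\notin T_0$ has $|g(\mathbf 1_{S_v})|>\theta L_v$, make the cut move $\pm(\Lambda/L_v)\mathbf 1_{S_v}$ on which $g$ is negative.
2. If $\rho>0$ and $\psi(d)<0$, let $\tau=\min\{\rho,\Lambda/N(d)\}$. Make the terminal move $\tau Pd$, and subtract $\tau$ from $\rho$.
3. Compute $\chi$ by Proposition 4.4(v), give it as the answer to $q$, and pass to the next query.

If $\chi=0$ in rule 3, or if the player stops, conclude that $F<\mathrm{OPT}+\varepsilon$.

In rule 2 we have $N(d)>0$, since $N(d)=0$ would force $Pd=0$ and $\psi(d)=0$. The rules preserve the identity $q-\pi_T=\rho d$. Hence $\pi_T$ moves along a segment between two points of $Q$, and stays in $Q$.

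**Proposition 4.7** *As long as the state is accurate, the following hold.*

*(i). Every answer retains $\pi'_T$ for every target $\pi'$, and any conclusion of the test is correct.*

*(ii). At most $m^{1+o(1)}$ moves have length $\Lambda$, and at most one move per query is shorter.*

*(iii). All weights lie between $m^{-O(1)}$ and $m^{O(1)}$.*

*Proof:* (i) An answer of the oracle retains all of $Q$. When rule 3 is reached, rule 1 does not apply, and (b) has ensured that $b^\top\pi-F>6m\mu$. Theorem 3.3 and Proposition 4.6(i) then give $\psi(\pi'_T-\pi_T)<0$ for every target $\pi'$. Since rule 2 does not apply either, $\rho\,\psi(d)\ge0$. Therefore
$$\chi(\pi'_T-q)=\chi(\pi'_T-\pi_T)-\rho\,\chi(d)\le\psi(\pi'_T-\pi_T)-\rho\,\psi(d)<0 .$$
In particular, $\chi=0$ means that there is no target. By Proposition 4.5, the conclusion $F<\mathrm{OPT}+\varepsilon$ is correct whenever it is drawn. Every move satisfies the hypothesis of Proposition 4.6(ii), so a returned potential is feasible.

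(ii) Initially $\Phi\le O(m\log m)$. A halving of $\mu$ raises $\Phi$ by $(b^\top\pi-F)/\mu\le6m$. It occurs only when $6m\mu>\varepsilon$, so there are $O(\log m)$ halvings. Thus the initial value of $\Phi$ and all its increases sum to at most some $\Phi^*=O(m\log m)$. Passing to a new query does not change $\Phi$. Before every move $\Phi$ is positive, and every move decreases it. By Proposition 4.6(ii), the number of moves of length $\Lambda$ is at most
$$1+\frac{2\Phi^*}{\theta\Lambda}=m^{1+o(1)} .$$
A shorter move sets $\rho=0$, and this happens at most once per query.

(iii) Whenever step (c) is reached, all terms of $\Phi$ are nonnegative, so $\sigma/s_e(\pi)\le\Phi^*$. Hence every stored slack lies in $[\sigma/\Phi^*,3U]$. ∎

We abort the test if the number of moves exceeds the bound in (ii), or if a refreshed slack falls outside $[\sigma/\Phi^*,3U]$. This does not happen while the state is accurate, and it makes (ii) and (iii) hold in every run. Since $k\le m$, the expected number of moves is $m^{1+o(1)}$.

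**Proposition 4.8** *With probability at least $1-m^{-3+o(1)}$, the state is accurate after every execution of step (c).*

*Proof:* Fix an edge $e$ and a time at which it has just been refreshed. For the $j$th move after this time, let $p_j$ be $w_e/\Lambda$ times the absolute change in the slack of $e$. The number $p_j$ is determined before the set for this move is drawn. Given the past, the set contains $e$ with probability at least $p_j$.

Let $Y_j=\exp(p_1+\dots+p_j)$ if $e$ belongs to none of the first $j$ sets, and let $Y_j=0$ otherwise. Keep the sequence constant after the last draw of the test. Since $(1-p)\exp(p)\le1$, this is a nonnegative supermartingale with $Y_0=1$. If $e$ becomes inaccurate before its next refresh, then some $Y_j$ exceeds $\exp(\eta/\Lambda)=m^5$. By the maximal inequality, this has probability at most $m^{-5}$.

Sum this bound over the $m$ edges and the possible starting times, whose expected number is $m^{1+o(1)}$. ∎

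*Proof of Theorem 1.3:* Bisect the interval $[-mU^2,mU^2]$ using the test. We maintain $F_0<\mathrm{OPT}+\varepsilon$ at the lower end $F_0$, and a feasible potential of value at most $F_1+\varepsilon$ at the upper end $F_1$. Initially this potential is $\pi^0$. After $O(\log m)$ tests we have $F_1-F_0\le\varepsilon$, and the potential has value less than $\mathrm{OPT}+3\varepsilon=\mathrm{OPT}+m^{-C}$. By Propositions 4.7 and 4.8, all tests are correct with probability at least $1-1/m$ for large $m$. Small instances may be padded with duplicate edges.

One test makes an expected $m^{1+o(1)}$ moves, and each move refreshes at most one edge in expectation. A refresh changes one weight and two coefficients of $g$. The halvings of $\mu$ change $O(m\log m)$ coefficients in all. By Proposition 4.4, this work takes $m^{1+o(1)}$ operations.

There are an expected $\tilde O(k)$ queries. Each needs one oracle call and $km^{o(1)}$ further operations, and the player needs $\tilde O(k^3)$ operations. Finally, $k^2m^{o(1)}\le m^{1+o(1)}+k^3$, as one sees by separating the cases $k\le\sqrt m$ and $k>\sqrt m$. ∎

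Theorem 1.4 now follows from Proposition 2.2.

### 4.4. Applications to Fixed Forks, Fixed Ratios and cuts

The constraints in the next corollary are those of [7].

**Corollary 4.9** *Fix $C\ge1$ and let $k\le m$. Consider a minimum-cost circulation or maximum flow problem with integer bounds and costs, subject to any combination of the following:*

*(i). at most $k$ fixed forks;*

*(ii). consistent fixed ratios within equivalence classes that contain at most $k$ edges in total;*

*(iii). balanced costs, that is, equality of the entering and leaving cost, at vertices of total degree at most $k$;*

*(iv). on at most $k$ edges, additional bounds that are affine forms in at most $k$ parameters, which are to be chosen in given integer-bounded intervals.*

*Suppose the problem is feasible and all data are at most $m^C$ in absolute value. With probability at least $1-1/m$, and in an expected $m^{1+o(1)}+\tilde O(k^3)$ operations, we can find a flow whose objective is at most $m^{-C}$ worse than the optimum. The flow satisfies conservation and the constant bounds exactly, and each additional constraint to within $m^{-C}$.*

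*Proof:* A return edge of cost $-1$ turns a maximum flow problem into a circulation problem. A fork gives two equations on three edges, and a balanced vertex gives one equation on its incident edges. Represent each parameter by the flow on a new loop.

In (ii), relate every edge to one representative of its class. An error of $\varepsilon$ in these equations gives an error of at most $(1+m^C)\varepsilon$ for any pair in the class.

Altogether there are $O(k)$ inequalities on $O(k)$ edges. Apply Theorem 1.4 with a larger constant $C$. ∎

Integrality can make the result exact. Sums of submodular functions were reduced to maximum flow by Axiotis et al. [2], with a number of flow computations that grows with the size of the supports. For a cut function plus one arbitrary term, that dependence can be made additive.

**Corollary 4.10** *Let $G=(V,E)$ be a digraph with $m$ edges and no isolated vertices, with nonnegative capacities $u$ and vertex weights $b$. Let $f$ be a submodular function on the subsets of a set $T$ of $k$ vertices. Suppose $u$, $b$, and $f$ have polynomially bounded integer values. With probability at least $1-1/m$, an exact minimizer of*
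$$u(\delta^+(S))+b(S)+f(S\cap T)\qquad(S\subseteq V)$$
*can be found in an expected $m^{1+o(1)}+\tilde O(k^3)$ operations and $\tilde O(k^2)$ evaluations of $f$. Here $\delta^+(S)$ is the set of edges leaving $S$.*

*Proof:* Assume $f(\emptyset)=0$. The Lovász extension [12] of the objective is
$$\sum_{e=(i,j)}u_e\max\{0,\pi_i-\pi_j\}+b^\top\pi+\hat f(\pi_T)\qquad(\pi\in[0,1]^V).$$
The function $\hat f$ is convex, and a value and a subgradient require a sort and $O(k)$ evaluations of $f$. By Proposition 2.1, applied with the edges reversed, and Theorem 1.3, we can minimize the extension to within $\frac12$.

The value of the extension at $\pi$ is the average of the objective over the level sets $\{v:\pi_v>t\}$, $t\in[0,1]$, and its minimum equals the minimum over sets. By integrality, the best level set is optimal. All level sets can be examined in $O(m\log m)$ operations and $O(k)$ evaluations. ∎

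**Remark 4.11** When all edges are loops, Problem 1.1 is an arbitrary linear program with $k$ bounded variables and $k$ constraints. The additive term must therefore cover the cost of solving such a program; see [8] for the corresponding hardness of sparse flow problems. We do not know whether $\tilde O(k^3)$ can be lowered to that cost, or whether an exact solution of Problem 1.1 admits an additive bound. Also, our parameter counts the edges with fixed ratios, whereas the parameter of [7] counts their equivalence classes. An additive bound for a few large classes remains open.

## References

[1] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In *Proc. 46th ICALP*, 2019.

[2] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. In *Proc. 38th ICML*, 2021. arXiv:2103.03868.

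[3] W. Ben-Ameur and J. Neto. Acceleration of cutting-plane and column generation algorithms: Applications to network design. *Networks*, 49:3–17, 2007.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. In *Proc. 65th FOCS*, 2024. arXiv:2407.10830.

[5] S. Bubeck and Y. T. Lee. Black-box optimization with a politician. In *Proc. 33rd ICML*, 2016.

[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. 63rd FOCS*, 2022. arXiv:2203.00671.

[7] E. Cohen and N. Megiddo. Algorithms and complexity analysis for some flow problems. *Algorithmica*, 11:320–340, 1994.

[8] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *Proc. 49th ICALP*, 2022. arXiv:2201.11587.

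[9] J. Holm, K. de Lichtenberg, and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. Assoc. Comput. Mach.*, 48:723–760, 2001.

[10] Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *Proc. 56th FOCS*, 2015. arXiv:1508.04874.

[11] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[13] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. *J. Algorithms*, 13:79–98, 1992.

[14] H. Räcke. Minimizing congestion in general networks. In *Proc. 43rd FOCS*, 2002.

[15] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Prog.*, 73:291–341, 1996.

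[16] A. F. Veinott Jr. The supporting hyperplane method for unimodal programming. *Oper. Res.*, 15:147–152, 1967.

[17] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
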